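# CONVERGENCE THEORY FOR INEXACT INVERSE ITERATION APPLIED TO SINGULAR MATRIX PENCILS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what inexact inverse iteration computes when the pencil $A-zM$ is singular or rectangular. With GMRES as the inner solver it can converge to a number that is not an eigenvalue. We show that, for exact data, this cannot happen if the inner solver is CGLS, stopped at a fixed tolerance, and the shift is a generalised Rayleigh quotient whose test vector is a by-product of the solve. For tolerances below an explicit threshold, this iteration converges locally quadratically to any semisimple finite eigenvalue. Stopping early also regularises the problem. A perturbation of small norm $\delta$ may remove every finite eigenvalue of the pencil. Nevertheless, given $\delta$ and a good enough start, $O(\log\log(1/\delta))$ solves recover a semisimple eigenvalue with error $O(\delta)$, uniformly over all such perturbations. For a simple eigenvalue the output obeys the first order perturbation formula of regular pencils, up to $O(\delta^{4/3})$. The method needs no normal rank, factorisation or randomisation. Finally, with minimum norm solves and the minimal residual shift, the local order at a simple eigenvalue can drop from $2$ to $(1+\sqrt5)/2$. All results assume exact arithmetic.

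**Key words.** Inexact inverse iteration, singular pencil, CGLS, regularisation

**AMS subject classifications.** Primary 65F15. Secondary 15A22, 65F22.

## 1. Introduction.

Suppose that $A,M\in\mathbb C^{m\times n}$ are large and sparse, and write $r=\max_z\operatorname{rank}(A-zM)$ for the normal rank. We wish to compute a finite eigenvalue, that is, a number $\lambda$ with $\operatorname{rank}(A-\lambda M)<r$. The pencil is regular if $m=n=r$ and singular otherwise. Inexact inverse iteration improves an approximate eigenvector $x$ by solving

$$(A-\sigma M)y=Mx \tag{1.1}$$

to a tolerance $\tau$, with a shift $\sigma$ near $\lambda$.

Freitag and Spence [4] analyse this method for square matrices which may both be singular, provided they share no null vector. For the minimal residual shift

$$\rho(x)=\frac{(Mx)^HAx}{\|Mx\|^2} \tag{1.2}$$

they obtain linear convergence with a fixed tolerance and quadratic convergence with a decreasing one. They also identify growth of $\|My\|$ as a sign of convergence. Their proofs need a regular pencil, as do those in [6, 20]. However, the absence of a common null vector does not imply regularity. This leaves a natural question: *can inexact inverse iteration find the eigenvalues of a singular pencil?*

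There are two obstacles. First, the solution of (1.1) need not exist or be unique, and a small eigenvalue residual proves nothing. In Example 5.1 the iteration of [4] converges cubically, with $\|My\|\to\infty$, to a number that is not an eigenvalue. Second, the eigenvalues of a singular pencil are discontinuous functions of the data [22]. In Example 5.2 an arbitrarily small perturbation leaves no finite eigenvalue at all.

In this paper we overcome both obstacles by using the inexactness. We solve (1.1) by conjugate gradients for least squares (CGLS, equivalent to LSQR), and stop as soon as a fixed tolerance is met. The result has the form $y=(A-\sigma M)^Hw$, and we take $w^HAy/w^HMy$ as the next shift. For exact data the shifts can converge only to an eigenvalue (Theorem 4.1). Near a semisimple eigenvalue, and for $\tau$ below an explicit threshold, they converge quadratically, and accuracy $\epsilon$ costs $O(\log(1/\epsilon))$ matrix-vector products in total (Theorem 3.4).

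Our main result, Theorem 3.7, concerns data $A+E$ and $M+F$ with $\|E\|,\|F\|\le\delta$, where $\delta$ is small and known. Under the same local assumptions, for a simple eigenvalue, a suitably terminated iteration returns

$$\widehat\lambda=\lambda+\frac{u^H(E-\lambda F)v}{u^HMv}+O(\delta^{4/3}) \tag{1.3}$$

uniformly over *all* such $E$ and $F$. Here $u$ and $v$ are the unit left and right null vectors of $A-\lambda M$ that maximise $\gamma=|u^HMv|$. Thus the classical formula for regular pencils holds for the computed number, although it fails for the eigenvalues of the perturbed pencil.

The traditional approach to singular pencils is the staircase algorithm [21], which makes a sequence of rank decisions. De Terán, Dopico and Moro [1] give the first order behaviour of the eigenvalues under generic perturbations. Their coefficient is a quotient of determinants and is in general unbounded over the directions of perturbation, so the resulting guarantees [13, 14] are probabilistic. Hochstenbach, Mehl and Plestenjak [8, 9] use the normal rank and random matrices to build a regular pencil, and then separate true from spurious eigenvalues. Kressner and Plestenjak [12] show that this replaces $1/\gamma$ by $1/(|\alpha\beta|\gamma)$, with random $|\alpha|,|\beta|\le1$. For sparse problems, Meerbergen and Wang [15] regularise by an LU factorisation with rank detection. Morikuni [16] treats a class of rectangular pencils by contour integration of the pseudoinverse.

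Compared with these results, (1.3) is deterministic, has the constant $1/\gamma$ with no inflation, and requires no knowledge of the rank. On the other hand, our method is local and finds one eigenvalue at a time. Its ingredients have precedents. Alternating solves with a matrix and its adjoint go back to Parlett [18], and Rayleigh quotients of approximate singular vectors are used in [19]. For regular problems, two-sided Rayleigh quotient iteration, with two solves per step, is known to be quadratic at a fixed tolerance [3, 10]. The regularising effect of stopping CGLS early is due to Nemirovskii [17].

Section 2 collects the facts about singular pencils that we need. Section 3 presents the method and the main results, and section 4 rules out spurious limits. Section 5 gives two examples. In section 6 we return to the shift (1.2) and show that its order can drop to the golden ratio.

All norms are Euclidean or spectral, and $B^+$ is the Moore–Penrose inverse of $B$.

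## 2. Standard results on singular pencils.

By Kronecker's theorem [5, Chapter XII] there are nonsingular $S$ and $T$ such that $S(A-zM)T$ is a direct sum of blocks of four kinds. These are Jordan blocks $J-zI$, blocks $I-zN$ with $N$ nilpotent, right singular blocks, which are surjective for every $z$, and left singular blocks, which are injective for every $z$. An eigenvalue is *semisimple* if all its Jordan blocks have size one, and *simple* if in addition there is only one such block.

Fix an eigenvalue $\lambda$ and set $B_0=A-\lambda M$. Let $P$ and $Q$ be the orthogonal projectors onto $\ker B_0$ and $\ker B_0^H$, and define $G=QMP$.

**LEMMA 2.1.** *The rank of $G$ is the number of Jordan blocks of size one belonging to $\lambda$.*

*Proof.* The matrix $G$ represents the map $\ker B_0\to\mathbb C^m/\operatorname{range}B_0$ induced by $M$. Its rank is therefore unchanged by $S$ and $T$, and is additive over blocks. The map vanishes for every block that is injective or surjective at $\lambda$. It also vanishes for a Jordan block of $\lambda$ of size at least two, since there the kernel lies in the range. A block of size one contributes rank one. □

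From now on $\lambda$ is semisimple, so that $G\ne0$. Define

$$\mathcal V=\operatorname{range}G^H,\quad \mathcal U=\operatorname{range}G,\quad Q_0=Q-GG^+,\quad \gamma=\frac1{\|G^+\|},\quad \tau_*=\min_{0\ne v\in\mathcal V}\frac{\|QMv\|}{\|Mv\|}.$$

For $v\in\mathcal V$ we have $QMv=Gv$, and hence

$$Q_0Mv=0,\qquad \|Mv\|\ge\|QMv\|\ge\gamma\|v\|. \tag{2.1}$$

In particular $\tau_*\ge\gamma/\|M\|>0$. If $\lambda$ is simple, then $G=\gamma uv^H$ with the vectors $u,v$ of (1.3), and $\tau_*$ is the cosine of the angle between $u$ and $Mv$.

We treat exact and perturbed data together. The algorithm is given

$$\widetilde A=A+E,\qquad \widetilde M=M+F,\qquad \|E\|,\|F\|\le\delta,$$

where $\delta=0$ is allowed. Put $\Delta=E-\lambda F$. For a shift $\sigma$ write

$$B=\widetilde A-\sigma\widetilde M,\qquad \zeta=\sigma-\lambda,\qquad \eta=|\zeta|+\delta/|\zeta|\quad(\zeta\ne0).$$

In sections 2 and 3, the positive constants $c$ and $C$, and those implied by $O(\cdot)$, may change from line to line. They depend only on $\|M\|$, $\|B_0^+\|$, $\gamma$, $|\lambda|$ and the margin $\omega$ introduced in (3.5). They have no further dependence on the dimensions or on the Kronecker form. For $|\zeta|\le1$ we have

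$$\|B-B_0+\zeta M\|=\|\Delta-\zeta F\|\le C\delta. \tag{2.2}$$

**LEMMA 2.2.** *If $\eta\le1$, then for all $p\in\mathbb C^n$ and $q\in\mathbb C^m$,*

$$\|(I-P)p\|\le C(\|Bp\|+|\zeta|\|p\|),\qquad \|QBp+\zeta Gp\|\le C|\zeta|(\|Bp\|+\eta\|p\|), \tag{2.3}$$

$$\|(I-Q)q\|\le C(\|B^Hq\|+|\zeta|\|q\|),\qquad \|PB^Hq+\bar\zeta G^Hq\|\le C|\zeta|(\|B^Hq\|+\eta\|q\|). \tag{2.4}$$

*Proof.* Since $\delta\le|\zeta|$, we have $\|B-B_0\|\le C|\zeta|$. The first bound follows from $(I-P)p=B_0^+B_0p$. By (2.2) and $QB_0=0$,

$$QBp=-\zeta Gp-\zeta QM(I-P)p+O(\delta\|p\|).$$

The first bound and $|\zeta|^2+\delta=\eta|\zeta|$ now give the second. The same argument applied to the adjoints gives (2.4). □

## 3. Inexact inverse iteration with least squares solves.

Let $\|b\|=1$ and $H=BB^H$. Applied to $By=b$ with zero initial guess, CGLS produces residuals $d_k=\chi_k(H)b$, where $\chi_k$ minimises $\|\chi(H)b\|$ over polynomials of degree at most $k$ with $\chi(0)=1$. The iterates are

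$$y_k=B^Hw_k,\qquad w_k=q_k(H)b,\qquad q_k(t)=\frac{1-\chi_k(t)}t. \tag{3.1}$$

The search directions have the form $B^Hp_k$, where $p_0=b$ and $p_{k+1}=d_{k+1}+\beta_kp_k$ with the usual coefficients $\beta_k$. Hence $w_k$ can be accumulated with no extra matrix-vector products.

**ALGORITHM 3.1** (Inexact inverse iteration with CGLS).

Input: $\sigma^{(0)}$, $x^{(0)}$ with $\|\widetilde Mx^{(0)}\|=1$, and $\tau\in(0,1)$.

For $i=0,1,\dots$

1. Apply CGLS to $(\widetilde A-\sigma^{(i)}\widetilde M)y=b^{(i)}$, where $b^{(i)}=\widetilde Mx^{(i)}$.
2. Stop at the first $k$ with $\|d_k\|\le\tau$, and set $y^{(i)}=y_k$ and $w^{(i)}=w_k$.
3. Set $\sigma^{(i+1)}={w^{(i)}}^H\widetilde Ay^{(i)}\big/{w^{(i)}}^H\widetilde My^{(i)}$.
4. Set $x^{(i+1)}=y^{(i)}/\|\widetilde My^{(i)}\|$.

We say that the solve *fails* if CGLS reaches the least squares solution without meeting the tolerance. The algorithm *breaks down* if a solve fails or the denominator in step 3 vanishes. Step 3 is the generalised Rayleigh quotient [4, (2.9)] with test vector $w^{(i)}$.

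### 3.1. The inner iteration.

The following lemma shows that a stopped solve cannot be large if the tolerance can be met, with some margin, by a vector of moderate size. Part (b) adapts Nemirovskii's argument [17]; see also [7]. Interpolation between consecutive residual polynomials is used by Hucker and Reiß [11].

**LEMMA 3.2.** *Let $\|b\|=1$ and $0<\tau<1$. If the solve stops at step $k$, put $w=w_k$ and $\nu=-\chi_k'(0)$.*

*(a) If the solve succeeds, then $0<\nu\le n\|B^+\|^2$ and*

$$\|w\|\le2\nu,\qquad w=\nu b+Bh\quad\text{with}\quad\|h\|\le3\nu^{3/2}. \tag{3.2}$$

*(b) If $\|By_*-b\|\le\beta<\tau$ for some $y_*$, then the solve succeeds and*

$$\nu\le\frac{3\|y_*\|^2}{(\tau-\beta)^3}. \tag{3.3}$$

*Proof.* Let $\mu$ be the spectral probability measure of $H$ with respect to $b$, and let $N\le n$ be the number of positive points in its support. For $k\le N$, minimality gives $\int\chi_kg\,t\,d\mu=0$ whenever $\deg g<k$. So the $\chi_k$ are orthogonal polynomials for $t\,d\mu$. Their zeros are simple and at least $\|B^+\|^{-2}$, and the zeros of consecutive polynomials interlace strictly. The residual $d_N$ is the least squares residual.

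(a) The number $\nu$ is the sum of the reciprocals of the zeros of $\chi_k$, which gives the first claim. For $0\le t\le1/\nu$, the product form of $\chi_k$ gives

$$1-\nu t\le\chi_k(t)\le e^{-\nu t}\le1-\nu t+\tfrac12\nu^2t^2.$$

Put $g(t)=(q_k(t)-\nu)/t$. On this interval $0\le q_k\le\nu$ and $|g|\le\nu^2/2$. For larger $t$ we use $1/t<\nu$. In both cases

$$|q_k(t)|\le\nu(1+|\chi_k(t)|),\qquad \sqrt t\,|g(t)|\le\nu^{3/2}(2+|\chi_k(t)|).$$

Taking norms in $L^2(\mu)$ gives (3.2) with $h=B^Hg(H)b$.

(b) Since $\|d_N\|\le\beta$, the solve stops at some $k\ge1$. Set

$$\xi=\frac{\tau-\beta}{2\tau},\qquad \chi=(1-\xi)\chi_{k-1}+\xi\chi_k.$$

We have $\chi(H)b=d_k+(1-\xi)(d_{k-1}-d_k)$ and $d_k\perp d_{k-1}-d_k$. Therefore

$$\|\chi(H)b\|\ge(1-\xi)\|d_{k-1}\|>\frac{\tau+\beta}2.$$

By interlacing, $\chi$ alternates in sign at $0$, at the zeros of $\chi_{k-1}$, and at $+\infty$. Thus $\chi(t)=\prod_{j=1}^k(1-t/\theta_j)$ with $0<\theta_1<\dots<\theta_k$, and $a:=\sum_j1/\theta_j=-\chi'(0)\ge\xi\nu$.

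The polynomial $\chi(t)/(\theta_1-t)$ has degree $k-1$, and its leading coefficient has the same sign as that of $\chi_{k-1}$. Orthogonality gives $\int\chi^2\,t\,(\theta_1-t)^{-1}d\mu\ge0$. Adding this integral to $\int\chi^2d\mu$, we obtain

$$\int\chi^2d\mu\le\int\Big(1-\frac t{\theta_1}\Big)\prod_{j\ge2}\Big(1-\frac t{\theta_j}\Big)^2d\mu\le\int e^{-at}d\mu.$$

The last step holds because the middle integrand is at most $e^{-at}$ on $[0,\theta_1]$ and is nonpositive beyond $\theta_1$. Next, for every $a>0$,

$$\|e^{-aH/2}b\|\le\beta+\|e^{-aH/2}B\|\,\|y_*\|\le\beta+\frac{\|y_*\|}{\sqrt{ea}}. \tag{3.4}$$

Combining these bounds gives $a\le4\|y_*\|^2/(e(\tau-\beta)^2)$. Now (3.3) follows from $\nu\le a/\xi$ and $8\tau/e<3$. □

### 3.2. A one step bound.

Assume that $0<\tau<\tau_*$, and fix a margin $\omega>0$ with

$$2\omega\le\tau\le\tau_*-2\omega. \tag{3.5}$$

We call a unit vector $b$ *admissible* if

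$$\|Q_0b\|+\omega\le\tau\le\|Qb\|-\omega. \tag{3.6}$$

The upper bound on $\tau$ corresponds to [4, (3.9)] and forces the solver to detect the eigenvalue. The lower bound allows it to ignore the singular part of the pencil. By (2.1) and (3.5), every unit vector within distance $\omega$ of a unit vector in $M\mathcal V$ is admissible.

If $b$ is admissible, $|\zeta|\le1$ and $\|By-b\|\le\tau$, then (2.2) gives

$$\omega\le\|QBy\|=\|Q(B-B_0)y\|\le C(|\zeta|+\delta)\|y\|. \tag{3.7}$$

**LEMMA 3.3.** *Let $\lambda$ be semisimple and let (3.5) hold. There is a constant $\eta_0\in(0,1]$ such that, if $b$ is admissible, $\sigma\ne\lambda$ and $\eta\le\eta_0$, then the step of Algorithm 3.1 does not break down. Its results $y$, $w$, $\sigma^+$ and $b^+=\widetilde My/\|\widetilde My\|$ satisfy*

$$c\le|\zeta|\,\|y\|\le C,\qquad c\le|\zeta|^2\|w\|\le C,\qquad |w^H\widetilde My|\ge c|\zeta|^{-3}, \tag{3.8}$$

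$$\|y+\bar\zeta G^Hw\|\le C\eta\|y\|,\qquad \operatorname{dist}(w,\mathcal U)\le C(\eta+\|Q_0b\|)\|w\|, \tag{3.9}$$

$$\sigma^+-\lambda=\frac{w^H\Delta y}{w^H\widetilde My}+O(|\zeta|^2). \tag{3.10}$$

*In particular $|\sigma^+-\lambda|\le C(|\zeta|^2+\delta)$. Moreover, $b^+$ is admissible and $\|Q_0b^+\|\le C\eta$.*

*Proof.* We first construct a comparison vector. Put

$$p=G^+b\in\mathcal V,\qquad y_*=-p/\zeta+B_0^+(b-Mp).$$

Since $B_0B_0^+=I-Q$ and $QMp=(Q-Q_0)b$,

$$(B_0-\zeta M)y_*=Mp+(I-Q)(b-Mp)+O(|\zeta|)=b-Q_0b+O(|\zeta|).$$

By (2.2) and (3.6), for small enough $\eta_0$,

$$\|y_*\|\le C/|\zeta|,\qquad \|By_*-b\|\le\|Q_0b\|+C\eta\le\tau-\omega/2. \tag{3.11}$$

Lemma 3.2 shows that the solve succeeds and that $\nu,\|w\|\le C|\zeta|^{-2}$. Also $\|y\|^2=w^HBy\le2\|w\|$, while (3.7) gives $\|y\|\ge c/|\zeta|$. This proves the first two statements in (3.8).

Next apply Lemma 2.2, using $\|By\|\le2$ and $B^Hw=y$. We obtain

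$$\|(I-P)y\|\le C,\qquad \|(I-Q)w\|\le\frac C{|\zeta|},\qquad \|Py+\bar\zeta G^Hw\|\le\frac{C\eta}{|\zeta|}. \tag{3.12}$$

As $|\zeta|\le\eta$, the first bound in (3.9) follows.

For the second bound, write $w=\nu b+Bh$ as in (3.2). Then $\|h\|\le C|\zeta|^{-3}$ and $\|Bh\|\le3\nu\le C|\zeta|^{-2}$. Since $Q_0Q=Q_0$ and $Q_0G=0$, (2.3) gives $\|Q_0Bh\|\le C\eta|\zeta|^{-2}$. Hence

$$\operatorname{dist}(w,\mathcal U)\le\|(I-Q)w\|+\|Q_0w\|\le C(\eta+\|Q_0b\|)|\zeta|^{-2}.$$

For the denominator of the new shift, (3.12) gives

$$w^H\widetilde My=(G^Hw)^Hy+O(\eta|\zeta|^{-3})=-\frac{\|y\|^2}{\zeta}+O(\eta|\zeta|^{-3}),$$

which completes (3.8) for small $\eta_0$. Now

$$\sigma^+-\lambda=\frac{w^H\Delta y+w^HB_0y}{w^H\widetilde My},\qquad w^HB_0y=(B_0^Hw)^HB_0^+(B_0y).$$

Since $\|B-B_0\|\le C|\zeta|$, we have $\|B_0^Hw\|\le C/|\zeta|$ and $\|B_0y\|\le C$. Thus $|w^HB_0y|\le C/|\zeta|$, and (3.10) follows.

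Finally, $v=-\bar\zeta G^Hw$ lies in $\mathcal V$, and (2.1) and (3.9) give $b^+=Mv/\|Mv\|+O(\eta)$. This proves the last two claims. □

### 3.3. Convergence rate for exact data.

Write $\zeta_i=\sigma^{(i)}-\lambda$ and $K=1+\|B_0\|\|B_0^+\|$.

**THEOREM 3.4** (Convergence of Algorithm 3.1). *Let $\delta=0$, let $\lambda$ be a semisimple finite eigenvalue, and let (3.5) hold. There are constants $c$ and $C$ such that the following holds if $b^{(0)}$ is admissible and $|\zeta_0|\le c$.*

1. *As long as $\sigma^{(i)}\ne\lambda$, the algorithm does not break down, and*
$$|\zeta_{i+1}|\le C|\zeta_i|^2\le\tfrac12|\zeta_i|,\qquad \sin\angle(x^{(i+1)},\mathcal V)\le C|\zeta_i|.$$
2. *For $0<\epsilon<1$, a shift with $|\zeta_i|\le\epsilon$ is reached after at most $CK\log(1/\epsilon)$ CGLS iterations in total.*

*Proof.* Part 1 follows from Lemma 3.3 by induction, with $\eta=|\zeta_i|$.

For part 2 we bound the length of one solve by exhibiting a residual polynomial. Suppose first that $B_0\ne0$, and put $s=1/\|B_0^+\|$ and $t_0=\|M\|^2|\zeta|^2$. For small $c$ we have $t_0\le s^2/4$. By Weyl's inequality the spectrum of $H$ then lies in $[0,t_0]\cup J$, where $J=[s^2/4,4\|B_0\|^2]$.

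Let $\psi$ be a Chebyshev polynomial for $J$, of degree at most $CK$, with $\psi(0)=1$ and $|\psi|\le1/2$ on $J$. Its zeros lie in $J$, so it is positive, decreasing and convex on $[0,s^2/4]$. In particular $1-\psi(t_0)\ge2t_0/s^2$. Therefore

$$\varphi(t)=\frac{\psi(t)-\psi(t_0)}{1-\psi(t_0)}$$

satisfies $\varphi(0)=1$, $0\le\varphi\le1-t/t_0$ on $[0,t_0]$, and $|\varphi|\le s^2/t_0$ on $J$.

Take $j=\lceil\log_2(2s^2/t_0)\rceil$ and $\chi=(\varphi\psi^j)^\ell$. If $B_0=0$, take $\chi=(1-t/t_0)^\ell$ instead. In either case $|\chi(t)|\le2^{-\ell}+e^{-\ell t/t_0}$ on the spectrum of $H$. By (3.4) and (3.11),

$$\|\chi(H)b\|\le2^{-\ell}+\tau-\omega/2+C/\sqrt\ell,$$

which is at most $\tau$ for a constant $\ell$. So solve $i$ takes at most $CK\log(1/|\zeta_i|)$ iterations.

For small $c$, part 1 gives $|\zeta_{i+1}|\le|\zeta_i|^{3/2}$. The sum of $\log(1/|\zeta_i|)$ over all $i$ with $|\zeta_i|>\epsilon$ is therefore at most $3\log(1/\epsilon)$. □

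The bound in part 2 has the same form as the CGLS bound for one linear system with condition number $K$, where it is known to be optimal [2].

**REMARK 3.5.** The threshold $\tau_*$ cannot be raised. Let $\delta=0$ and $\tau_*<\tau<1$, and let $b=Mv$ be a unit vector for which $v\in\mathcal V$ attains $\tau_*$. The residual of $y_*=B_0^+b$ has norm $\tau_*+O(|\zeta|)$. By Lemma 3.2, $w$ stays bounded as $\sigma\to\lambda$. Hence $Py=-\bar\zeta PM^Hw\to0$, whereas $\|y\|\ge(1-\tau)/\|B\|$. An exact eigenvector is thus mapped to a vector almost orthogonal to $\ker B_0$.

### 3.4. Accuracy for perturbed data.

When $\delta>0$, Lemma 3.3 requires the shift to be neither too far from $\lambda$ nor too close to it. We use the size of $y$ to detect when it has come too close, and then move it away.

**ALGORITHM 3.6** (Termination for perturbed data).

Input: as for Algorithm 3.1, together with $\delta>0$.

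1. Run Algorithm 3.1 until the first $i$ for which the solve fails or gives $\|y^{(i)}\|>\delta^{-3/4}$. Discard that solve.
2. Starting from $x^{(i)}$, take two steps of Algorithm 3.1, both with the shift $\sigma^{(i)}+\delta^{2/3}$.

Output: the quotient $\widehat\lambda=w^H\widetilde Ay/w^H\widetilde My$ from the last step.

**THEOREM 3.7** (Accuracy of Algorithm 3.6). *Let $\lambda$ be a semisimple finite eigenvalue of $A-zM$, and let (3.5) hold. There are constants $c$ and $C$ with the following property. Let $0<\delta\le c$, let $E$ and $F$ be any matrices of norm at most $\delta$, let $b^{(0)}$ be admissible, and let $|\sigma^{(0)}-\lambda|\le c$. Then Algorithm 3.6 terminates after at most $\lceil\log_2\log_2(1/\delta)\rceil+3$ solves, and*

$$|\widehat\lambda-\lambda|\le\frac{\|E-\lambda F\|}{\gamma}+C\delta^{4/3}. \tag{3.13}$$

*If $\lambda$ is simple and $G=\gamma uv^H$ with unit vectors $u$ and $v$, then*

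$$\Big|\widehat\lambda-\lambda-\frac{u^H(E-\lambda F)v}{u^HMv}\Big|\le C\delta^{4/3}. \tag{3.14}$$

*Proof.* Choose $C_1\ge1$ so that Lemma 3.3 gives $|\sigma^+-\lambda|\le C_1\max\{|\zeta|^2,\delta\}$, and put $R=\min\{\eta_0/2,1/(2C_1)\}$. We take $c\le R$ and small enough for the requirements on $\delta$ below.

Consider a step of the first phase with $b^{(i)}$ admissible and $|\zeta_i|\le R$. By (3.7) there is a constant $c_1>0$ such that, for small $\delta$, the phase stops whenever $|\zeta_i|\le c_1\delta^{3/4}$.

If instead $|\zeta_i|>c_1\delta^{3/4}$, then $\eta\le R+\delta^{1/4}/c_1\le\eta_0$, and Lemma 3.3 applies. If the phase stops here, then $\delta^{-3/4}<\|y^{(i)}\|\le C/|\zeta_i|$. If it continues, then $b^{(i+1)}$ is admissible and $|\zeta_{i+1}|\le R$, provided $C_1\delta\le R$.

By induction, as long as the phase continues,

$$C_1|\zeta_i|\le\max\{2^{-2^i},C_1^2\delta\}.$$

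For $i=\lceil\log_2\log_2(1/\delta)\rceil$ this gives $|\zeta_i|\le C_1\delta\le c_1\delta^{3/4}$. So the first phase stops no later than this index. When it stops, $b^{(i)}$ is admissible and $|\zeta_i|\le C\delta^{3/4}$.

In the second phase we therefore have $\frac12\delta^{2/3}\le|\zeta|\le2\delta^{2/3}$ and $\eta\le C\delta^{1/3}$. Lemma 3.3 applies to both steps. The first step yields a right-hand side with $\|Q_0b\|\le C\delta^{1/3}$. For the second step, (3.8) and (3.9) give a unit vector $u\in\mathcal U$ such that

$$w=\|w\|\big(u+O(\delta^{1/3})\big),\qquad y=-\bar\zeta\|w\|\big(G^Hu+O(\delta^{1/3})\big).$$

Put $v=G^Hu/\|G^Hu\|$. Then $u^HMv=u^HGv=\|G^Hu\|\ge\gamma$, and (3.10) becomes

$$\widehat\lambda-\lambda=\frac{u^H\Delta v+O(\delta^{4/3})}{u^HMv+O(\delta^{1/3})}+O(\delta^{4/3})=\frac{u^H\Delta v}{u^HMv}+O(\delta^{4/3}).$$

This proves (3.13). If $\lambda$ is simple, then $\mathcal U$ and $\mathcal V$ are one-dimensional, and the last quotient does not depend on the phases of $u$ and $v$. This proves (3.14). □

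**REMARK 3.8.** By (3.13) the worst-case error is at most $(1+|\lambda|)\delta/\gamma$ to first order. No method has a better bound in terms of $\lambda$, $\gamma$ and $\delta$, even if it is told the Kronecker structure. To see this, take any singular pencil that does not have the eigenvalue $\lambda$, and form its direct sums with the two scalar pencils

$$(\gamma\lambda\pm\delta)-z\big(\gamma\mp e^{-\mathrm i\arg\lambda}\delta\big).$$

Both lie within $\delta$ of the same data, and their simple eigenvalues near $\lambda$ are $\lambda\pm(1+|\lambda|)\delta/\gamma+O(\delta^2)$.

**REMARK 3.9.** Semisimplicity was used only through $G\ne0$. By Lemma 2.1, Theorem 3.4 and the bound (3.13) hold whenever $\lambda$ has at least one Jordan block of size one.

## 4. Further convergence results.

The results of this section need no assumption on the starting values or on the Jordan structure. The first shows that Algorithm 3.1 has no spurious limits, and that growth of $\|My\|$ keeps the meaning it has in [4, section 4].

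**THEOREM 4.1.** *Let $\delta=0$, and suppose that Algorithm 3.1, applied to any pencil with any $\tau\in(0,1)$, does not break down. Let a subsequence of the shifts converge to $z_0\in\mathbb C$. If along this subsequence either $\sigma^{(i+1)}-\sigma^{(i)}\to0$ or $\|My^{(i)}\|\to\infty$, then $z_0$ is an eigenvalue. In particular, if the shifts converge, their limit is an eigenvalue.*

*Proof.* Suppose that $z_0$ is not an eigenvalue. Then $B=A-\sigma M$ has constant rank near $z_0$, so $\|B^+\|$ is bounded there. Since $y\in\operatorname{range}B^H$, we have $\|y\|=\|B^+By\|\le2\|B^+\|$. This excludes $\|My^{(i)}\|\to\infty$.

Also $w^HBy=\|y\|^2$ and $\|y\|\ge(1-\tau)/\|B\|$. By Lemma 3.2(a),

$$|\sigma^+-\sigma|=\frac{\|y\|^2}{|w^HMy|}\ge\frac{\|y\|}{\|M\|\|w\|}\ge\frac{1-\tau}{2n\|M\|\|B\|\|B^+\|^2}.$$

This excludes $\sigma^{(i+1)}-\sigma^{(i)}\to0$. □

For perturbed data a large $y$ might be caused by the perturbation. The vector $w$ provides a computable test against this. Let $s_r(\cdot)$ denote the $r$th largest singular value, so that $s_r(A-zM)$ vanishes exactly at the eigenvalues.

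**PROPOSITION 4.2.** *Let $\sigma\in\mathbb C$, $\varepsilon=(1+|\sigma|)\delta$ and $y=B^Hw\ne0$. If $\varepsilon\|w\|\le\|y\|/2$, then*

$$s_r(A-\sigma M)\le2\Big(\frac{\|By\|}{\|y\|}+\varepsilon\Big).$$

*Proof.* We may assume that $A-\sigma M$ has rank $r$. The component of $y$ in $\ker(A-\sigma M)$ equals that of $(E-\sigma F)^Hw$, so its norm is at most $\|y\|/2$. Hence

$$\tfrac12s_r(A-\sigma M)\|y\|\le\|(A-\sigma M)y\|\le\|By\|+\varepsilon\|y\|.\qquad\square$$

The test certifies that the *unperturbed* pencil nearly falls below its normal rank at $\sigma$, although that rank is unknown. Under the assumptions of Theorem 3.7, (3.8) shows that the last step of Algorithm 3.6 passes the test when $\delta$ is small.

## 5. Two examples.

Both examples can be checked by hand. They use the pencil

$$\widetilde A-zM=\begin{bmatrix}-z&1&0&0\\0&0&1&0\\0&0&-z&\delta\\ \delta&0&0&1-z\end{bmatrix},$$

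and $A$ denotes $\widetilde A$ with $\delta=0$. The matrices $A$ and $M$ have no common null vector on either side. The pencil $A-zM$ has normal rank $3$, and its only finite eigenvalue is $\lambda=1$. This eigenvalue is simple, with $u=v=e_4$ and $\gamma=\tau_*=1$.

**EXAMPLE 5.1** (A spurious limit). Let $\delta=0$ and $x=(1,0,0,t)^T$ with $t$ real and $0<|t|<1$. Apply the iteration of [4], with the shift (1.2) and with unpreconditioned GMRES run to completion. The space spanned by $e_1$ and $e_4$ is invariant under $A$ and $M$, and the pencil acts on it as $\operatorname{diag}(0,1)-zI$. GMRES therefore solves (1.1) exactly in two steps.

The shift is $t^2/(1+t^2)$, and the next iterate is a multiple of $(1,0,0,-t^3)^T$. So the shifts converge cubically to $0$, the eigenvalue residuals tend to zero, and $\|My^{(i)}\|\to\infty$. Yet $A$ has rank $3$, so $0$ is not an eigenvalue. By Theorem 4.1 the shifts of Algorithm 3.1 cannot have this limit.

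**EXAMPLE 5.2** (An eigenvalue removed by a perturbation). For $\delta>0$ we have $\det(\widetilde A-zM)=-\delta^2$ for all $z$. The perturbed pencil is regular and has no finite eigenvalue; examples of this kind go back to [22]. A method that computes the eigenvalues of the given data exactly therefore finds nothing near $1$.

Here $u^HEv=0$. By Theorem 3.7, for any fixed $\tau\in(0,1)$, any start close enough to $(1,e_4)$ and small $\delta$, Algorithm 3.6 returns $1+O(\delta^{4/3})$.

## 6. A convergence theory for the minimal residual shift.

One might keep the shift (1.2) and the decreasing tolerance of [4], and require only that the solves have minimum norm. For exact data this gives

$$\sigma^{(i)}=\rho(x^{(i)}),\qquad x^{(i+1)}\parallel(A-\sigma^{(i)}M)^+(Mx^{(i)}-d^{(i)}),\qquad \|d^{(i)}\|\le C_0\|(A-\sigma^{(i)}M)x^{(i)}\|, \tag{6.1}$$

where $C_0\ge0$ is fixed. Exact least squares solves correspond to $d^{(i)}=0$.

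For regular pencils (6.1) converges quadratically [4]. For singular pencils, $x^{(i)}$ is orthogonal to the null space at the *previous* shift, and this delay can lower the order. Let $\lambda$ be simple, with $G=\gamma uv^H$, and define

$$P_0=P-vv^H,\qquad g=\gamma^{-1}P_0(MB_0^+M)^Hu,\qquad a=-\frac{(Mv)^HMg}{\|Mv\|^2}.$$

In this section constants may depend on the whole pencil and on $C_0$.

**THEOREM 6.1.** *Let $\lambda$ be a simple finite eigenvalue, and put $\zeta_i=\sigma^{(i)}-\lambda$ and $\epsilon_i=\tan\angle(x^{(i)},v)$. If $\epsilon_0$ is small enough, then either some shift in (6.1) equals $\lambda$, or $\epsilon_i\to0$, $\zeta_i\to0$ and*

$$\zeta_{i+1}=\zeta_i\,\overline{\zeta_{i-1}}\,\big(a+O(\epsilon_{i-1})\big),\qquad i\ge1. \tag{6.2}$$

*In the second case, if $a\ne0$, the order of convergence is exactly $(1+\sqrt5)/2$.*

*Proof.* We first describe the range of $B^H$, where $B=B_0-\zeta M$ and $\zeta\ne0$ is small. Direct calculation gives, for $p\in\operatorname{range}(I-P)$,

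$$B^H\big(u+\bar\zeta(MB_0^+)^Hu\big)=-\bar\zeta\big(\gamma v+\bar\zeta(MB_0^+M)^Hu\big),\qquad B^H(B_0^+)^Hp=p-\bar\zeta(B_0^+M)^Hp.$$

The space $\ker P_0=\operatorname{span}\{v\}\oplus\operatorname{range}(I-P)$ has dimension $r$. Define a linear map $L$ on it by $Lv=\gamma^{-1}(MB_0^+M)^Hu$ and $Lp=-(B_0^+M)^Hp$. Then $(I+\bar\zeta L)\ker P_0$ is an $r$-dimensional subspace of $\operatorname{range}B^H$, and so equals it. Consequently, for $y\in\operatorname{range}B^H$,

$$P_0y=O(|\zeta|\|y\|),\qquad\text{and}\qquad P_0y=\bar\zeta\big(g+O(|\zeta|)\big)\ \text{ if }\ y=v+O(|\zeta|). \tag{6.3}$$

Now consider one step. Scale $x$ so that $v^Hx=1$, and put $\epsilon=\|x-v\|$ and $\varrho=\|B_0x\|=O(\epsilon)$. Then

$$\zeta=\frac{(Mx)^HB_0x}{\|Mx\|^2}=O(\varrho). \tag{6.4}$$

Also $(I-P)x=O(\varrho)$, and $d=O(\varrho)$ because $\rho(x)$ minimises the residual. The vector $MPx=-BPx/\zeta$ lies in the range of $B$, so

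$$f:=BB^+(Mx-d)=MPx+O(\varrho).$$

Let $y=-\zeta B^+(Mx-d)$. It satisfies

$$B_0y=\zeta(My-f). \tag{6.5}$$

Hence $(I-P)y=O(|\zeta|(1+\|y\|))$. Multiplying (6.5) by $u^H$, and using $u^HMP=\gamma v^H$, gives $v^Hy=1+O(\varrho+|\zeta|\|y\|)$. Together with (6.3), these estimates show that $y$ is bounded and that $y=v+O(\varrho)$. They also show that $x^+=y/(v^Hy)$ satisfies $x^+=v+O(|\zeta|)$. Since $Px=v+P_0x$, (6.3) and (6.5) now give

$$P_0x^+=\bar\zeta\big(g+O(|\zeta|)\big),\qquad B_0x^+=-\zeta\big(MP_0x+O(\varrho)\big). \tag{6.6}$$

We have shown that $\epsilon_{i+1}=O(|\zeta_i|)$, $|\zeta_i|=O(\varrho_i)$ and $\varrho_{i+1}=O(|\zeta_i|\epsilon_i)$. For small $\epsilon_0$, induction gives $\epsilon_i=O(\epsilon_0)$ and $\varrho_{i+1}\le\varrho_i/2$, which proves convergence. Finally, (6.4) and (6.6) give

$$\zeta_{i+1}=-\zeta_i\Big(\frac{(Mv)^HMP_0x^{(i)}}{\|Mv\|^2}+O(\varrho_i)\Big).$$

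Here $P_0x^{(i)}=\overline{\zeta_{i-1}}\,(g+O(\epsilon_{i-1}))$ and $\varrho_i=O(|\zeta_{i-1}|\epsilon_{i-1})$, so (6.2) follows. For $a\ne0$ the moduli $|\zeta_i|$ obey the error recurrence of the secant method, whose order is $(1+\sqrt5)/2$. □

For a regular pencil $P_0=0$ and so $a=0$, in agreement with [4]. The last example shows that $a\ne0$ does occur.

**EXAMPLE 6.2.** Let

$$A=\begin{bmatrix}1&0&0\\0&0&0\end{bmatrix},\qquad M=\begin{bmatrix}0&1&1\\1&1&0\end{bmatrix}.$$

Then $\lambda=0$ is simple, with $u=(0,1)^T$, $v=e_2$, $\gamma=1$, $g=e_3$ and $a=-1/2$. Take $x^{(0)}=(t^2,1,t)^T$ with small $t>0$. Then $\zeta_0=t^2/2+O(t^3)$ and $\zeta_1=-t^3/4+O(t^4)$ are nonzero, and by (6.2) so are all later errors. Even with exact solves, (6.1) has order exactly $(1+\sqrt5)/2$ here. By Theorem 3.4, Algorithm 3.1 converges locally quadratically on the same pencil for every fixed $\tau<1/\sqrt2$.
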